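# Warm starts in the variational bootstrap: Undercoverage, a sharp threshold, and a two-sample test example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap theory for variational inference assumes that the evidence lower bound is maximized exactly in every resample. In practice, each refit is started from the original fit. We show that this warm start can invalidate the bootstrap even when the model is correct and the original fit is the global maximizer. Under regularity conditions, we identify the curvature that the warm start misses. We then construct a two-group mixed membership model with two anchor items and $J-2$ weak binary items with randomly drawn effects. The item parameters are known, and the Dirichlet parameter is estimated over a bounded set. In this model, as $n,J\to\infty$, the warm-started interval for a group proportion has nominal coverage if and only if $4^J/n\to0$. When $4^J/n\to\infty$, the exact bootstrap is valid, but the limiting coverage of the warm-started interval can be arbitrarily close to zero. The corresponding two-sample test can then reject a true null hypothesis with probability arbitrarily close to one.

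## 1. Introduction

Variational inference replaces an intractable likelihood by the evidence lower bound (ELBO), at the price of a separate optimization problem for each individual. Westling and McCormick (2019) analyzed the resulting estimator as an $M$-estimator. Chen, Wang and Erosheva (2018), henceforth CWE, proved that the bootstrap is valid for it when the parameter dimension $d$ is fixed or satisfies $d^2/n\to0$. Their theorems assume that each individual's problem has a unique solution that varies smoothly with the parameter.

For multimodal problems, CWE recommend starting each refit at the original estimate, and state that the bootstrap then recovers the sampling uncertainty (their Remark 3). In their analysis of disability data, they start both the global parameters and the individual variational parameters at the fitted values (their Section 5.2). This paper asks whether their theory extends to that procedure.

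It does not extend in general. Some individuals have two local optima of nearly equal value. When the parameter moves by order $n^{-1/2}$, the better optimum changes for order $\sqrt n$ of them, and these switches affect the estimator at first order. A warm start leaves each of these individuals at the old optimum. Theorem 1 quantifies the resulting error.

Our main result, Theorem 2, exhibits this error in the model, variational family and two-sample test used by CWE. For our family of $J$-item questionnaires, the warm start is valid exactly when $4^J/n\to0$. Thus the sample size must be exponential in the number of items, although only two parameters are estimated. The threshold arises because near-ties between local optima are solutions of a random number partitioning problem.

Related initializations are used for mixture models by O'Hagan et al. (2019) and Fong, Lyddon and Holmes (2019). The resampling theory of Han and Yang (2019) and Fan et al. (2025) concerns exact optimizers. Chen (2023) studies the coverage lost when an algorithm misses the global mode of a smooth likelihood, whereas our original fit is the global mode. The closest observation is empirical: Giordano et al. (2017) found that warm and cold starts give different bootstrap distributions in a variational clustering problem. We know of no earlier proof of this failure at a global maximizer, or of a sample size threshold for it.

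Two ingredients are borrowed. The extra curvature in Theorem 1 is the analogue of the boundary term in the $k$-means limit theorem of Pollard (1982). The Poisson limit for near-ties adapts the moment method of Borgs, Chayes and Pittel (2001) and Borgs et al. (2009).

**Outline.** Section 2 defines the procedures, and Section 3 derives their limiting distributions. Section 4 presents the example and the threshold. Section 5 discusses scope and remedies. All proofs are in the appendix.

## 2. Variational inference and two bootstraps

Let $X_1,\dots,X_n$ be IID from $P$, with empirical distribution $P_n$. The model and $P$ may depend on $n$, but the dimension of $\theta\in\Theta\subset\mathbb R^d$ is fixed. Define

$$
\mathcal E(\theta|x)=\max_\omega {\sf ELBO}(\theta,\omega|x),\qquad \Psi=P\mathcal E,\qquad \Psi_n=P_n\mathcal E .
$$

The variational estimator $\hat\theta$ maximizes $\Psi_n$, and $\hat\omega_i$ maximizes ${\sf ELBO}(\hat\theta,\cdot|X_i)$. Both maxima are global.

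Let $W_i$ be the number of times that $X_i$ appears in a resample. The *exact bootstrap* estimator $\hat\theta^*$ maximizes $\sum_iW_i\,\mathcal E(\theta|X_i)$. The *warm-started* estimator $\hat\theta^\circ$ is the limit of the following iteration.

> **Warm-started bootstrap.** Start from $(\hat\theta,\hat\omega_1,\dots,\hat\omega_n)$ and alternate two steps.
> 1. *Global step.* Maximize $\sum_iW_i\,{\sf ELBO}(\theta,\omega_i|X_i)$ over $\theta$.
> 2. *Local step.* Update each $\omega_i$ by an ascent routine, started at its current value and run to convergence.

If the iteration does not converge, $\hat\theta^\circ$ may be any point of $\Theta$. We ignore Monte Carlo error. All intervals have nominal level $2\Phi(z)-1$ for a fixed $z>0$, where $\Phi$ is the standard normal distribution function.

## 3. Asymptotic distribution and bootstrap inconsistency

Let $U$ be a fixed ball in the interior of $\Theta$ with center $\theta_*$, and let $\theta_n\to\theta_*$ be nonrandom. The constants below do not depend on $n$ or $x$.

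**Assumptions.**

- **(A1)** For each $x$ there are finitely many *branches* $\omega_b(\theta|x)$, $\theta\in U$, which include every maximizer of ${\sf ELBO}(\theta,\cdot|x)$. The functions $\mathcal E_b(\theta|x)={\sf ELBO}(\theta,\omega_b(\theta|x)|x)$ are $C^2$ with bounded gradients and Hessians. Their gradients equal $\partial_\theta{\sf ELBO}$ evaluated at $\omega_b$, and $\|\nabla^2\mathcal E_b(\theta|x)-\nabla^2\mathcal E_b(\theta'|x)\|\le C\|\theta-\theta'\|+o(1)$ uniformly.
- **(A2)** For $\theta,\theta'\in U$, the local routine at $\theta'$, started from $\omega_b(\theta|x)$, converges to $\omega_b(\theta'|x)$. The set $\Theta$ is convex. The ELBO is concave in $\theta$, with Hessian eigenvalues in $[-C,-1/C]$ on $U$.
- **(A3)** Both $\hat\theta$ and $\hat\theta^*$ converge to $\theta_*$ in probability. Let $b(x)$ be a best branch at $\theta_n$, and let $\Delta(x)$ be its lead over the second best ($\infty$ if there is none). Then $P(\Delta\le t_n)\to0$ whenever $t_n\to0$. The score $s(x)=\nabla\mathcal E_{b(x)}(\theta_n|x)$ satisfies $Ps=0$ and $Pss^T\to\Sigma\succ0$, and $-P\nabla^2\mathcal E_{b(X)}(\theta_n|X)\to H\succ0$.

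The gain from allowing individuals to switch branches is

$$
G_n(\theta)=P\{\mathcal E(\theta|X)-\mathcal E_{b(X)}(\theta|X)\}\ge0 .
$$

- **(A4)** There is a symmetric matrix $S$, with $H-S\succ0$, such that for every $\epsilon>0$, uniformly over $u$ in some fixed ball around $0$,
$$|G_n(\theta_n+u)-\tfrac12u^TSu|\le\epsilon\|u\|^2+o(1/n).$$

Under (A4), $S\succeq0$, and $\Psi$ has curvature $H-S$. Only $H$ can be seen by differentiating along the fitted branches.

**Theorem 1.** *Assume (A1)–(A3), and let $V^\circ=H^{-1}\Sigma H^{-1}$.*

*(a) Given the data, $\sqrt n(\hat\theta^\circ-\hat\theta)$ converges in distribution to $N(0,V^\circ)$, in probability. The sandwich estimator computed along the fitted branches converges to $V^\circ$.*

*Let $p$ be a fixed bounded function that is $C^1$ on $U$, with $\tau^2=\nabla p(\theta_*)^TV^\circ\nabla p(\theta_*)>0$. Then $n$ times the bootstrap variance of $p(\hat\theta^\circ)$ converges to $\tau^2$. The warm-started percentile and pivotal intervals, and the sandwich interval, all have endpoints $p(\hat\theta)\pm(z\tau+o_P(1))/\sqrt n$.*

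*(b) Assume also (A4). Then $\sqrt n(\hat\theta-\theta_n)$ converges in distribution to $N(0,V)$, where*
$$V=(H-S)^{-1}\Sigma(H-S)^{-1},$$
*and $\sqrt n(\hat\theta^*-\hat\theta)$ has the same conditional limit. The warm-started bootstrap is consistent if and only if $S=0$. If $S\ne0$, it undercovers some linear contrast.*

## 4. A mixed membership example

### 4.1. The model

We use the model of CWE's Section 5.1 with two groups. An individual has membership $(\lambda,1-\lambda)\sim{\rm Dirichlet}(\alpha)$. Given $\lambda$, each item $j$ is answered independently as a member of group 1 with probability $\lambda$, and as a member of group 2 otherwise. A member of group $k$ answers 1 with probability $\pi_{jk}$.

The variational family is the product of a Dirichlet law for the membership and independent laws for the $J$ group indicators. The local routine is coordinate ascent. As in CWE's two-sample analysis, the $\pi_{jk}$ are held fixed and both coordinates of $\alpha$ are estimated. The parameter of interest is $p=\alpha_1/(\alpha_1+\alpha_2)$.

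Let $M=J-2$ and fix $\gamma\in(0,1)$. The data follow the model with these parameters:

- *Weak items.* For $j\le M$, $\pi_{j1}=1-\pi_{j2}=e^{h_j}/(1+e^{h_j})$, where $h$ is uniform on the sphere of radius $1/2$ in $\mathbb R^M$.
- *Anchor items.* The last two items have $(\pi_{j1},\pi_{j2})=(\gamma,0)$ and $(0,\gamma)$.
- *Memberships.* The true $\alpha$ is $(a,a)$, where $a$ is uniform on a nondegenerate compact interval $I\subset(0,\infty)$ and independent of $h$.

We call $(a,h)$ the *design*. It is drawn once and held fixed during sampling. We estimate $\alpha$ over $(0,A]^2$ for any fixed $A\ge\max(1,\max I)$.

Let $\varphi$ be the $N(0,1/4)$ density. With $\lambda\sim{\rm Beta}(a,a)$, define

$$
f(t)=\mathbb E\Big[(1-\gamma\lambda)\{1-\gamma(1-\lambda)\}\,\varphi\Big(t-\frac{2\lambda-1}{8}\Big)\Big],\qquad f_0=f(0),
$$

$$
w=\frac{\gamma^2a}{2(2a+1)},\qquad \kappa=\frac{4f_0}{(1+w)(1-w)^2},\qquad \tau^2=\frac1{4(1-w)(1+w)^2}.
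$$

The quantity $\kappa$ is continuous in $(a,\gamma)$ and tends to $4\varphi(1/8)(1-\gamma)\approx3.09(1-\gamma)$ as $a\to0$. It therefore takes every value in $(0,1)$.

### 4.2. The threshold

Consider the warm-started percentile interval for $p$, the warm-started pivotal interval, or the sandwich interval. Let $c_n$ be the probability, given the design, that it contains the value of $p$ at some maximizer of $\Psi$. This is the variational target used by CWE, with allowance for nonuniqueness.

**Theorem 2.** *Suppose that $\kappa<1$ for all $a\in I$, and let $n,J\to\infty$. The limits below hold in probability over the design.*

*(i) If $4^J/n\to0$, then $c_n\to2\Phi(z)-1$.*

*(ii) If $4^J/n\to\infty$, then every maximizer of $\Psi$ has $p=1/2+o_P(n^{-1/2})$. Given the design, $\sqrt n(\hat p-1/2)$ is asymptotically $N(0,\tau^2/(1-\kappa)^2)$. The exact bootstrap percentile interval covers the true value $1/2$ at the nominal level, but*
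$$c_n-\{2\Phi((1-\kappa)z)-1\}\to0 .$$
*The same limit holds for coverage of the true value.*

*(iii) If $4^J/n$ tends to a positive constant, then $\liminf\mathbb P(c_n<\epsilon)>0$ for every $\epsilon>0$.*

*Consequently, $c_n$ converges to the nominal level if and only if $4^J/n\to0$.*

The values of $p$ at which some response pattern changes branch are about $2^{-J}$ apart. When $n^{-1/2}$ is much smaller than this spacing, sampling error crosses none of them. When it is much larger, the crossings cancel a fraction $\kappa$ of the curvature.

### 4.3. Two-sample test

CWE compare two samples with a Wald statistic. With two groups, their test rejects when
$$(\hat p_1-\hat p_2)^2>z^2(\hat V_1+\hat V_2),$$
where $\hat V_1,\hat V_2$ are bootstrap variances.

**Corollary 3.** *In case (ii), draw two independent samples of size $n$ from the same distribution. With warm-started variances, the rejection probability is $2\Phi(-(1-\kappa)z)+o_P(1)$.*

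For example, take $\gamma=0.9$ and let $I$ be a short interval around $a=1$, so that memberships are nearly uniform. Then $\kappa\approx0.876$. In the limit, a 95% interval covers about 19% of the time, and a 5% test rejects about 81% of the time. As $\kappa\uparrow1$, these figures tend to 0% and 100%.

## 5. Discussion

**Relation to the smooth theory.** Our results do not contradict CWE's theorems, whose smoothness assumptions exclude switching. They show that those theorems cannot be extended to multimodal local problems by means of a warm start. They also show that such an extension can fail when the exact bootstrap is valid and $d=2$.

**Scope.** The threshold is proved for the family in Section 4.1, and we make no finite-sample claim. The bound $A$ is inactive at the maximizer, where $\alpha$ has order $1/\log J$, but it is needed. Individuals with two positive anchors cost about $\frac12\log J$ in the ELBO for bounded $\alpha$, and this cost disappears as $\alpha\to\infty$. In CWE's application, $J=16$ and $n<6000$, so $4^J/n>7\times10^5$. This is a reason to check for switching. It does not show that their substantive conclusion is wrong.

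**Remedies.** In case (ii), it suffices to maximize exactly in each resample. Another option is to invert the score test, solving the local problems globally at each candidate $\theta$. The criterion with best branches frozen at a population maximizer touches $\Psi$ from below there, so its score has mean zero. The central limit theorem for that score then holds in all three cases of Theorem 2.

## Appendix: Proofs

The letters $c,C$ denote positive constants that may change from line to line.

### A.1. Proof of Theorem 1

**Part 1: The warm start.** Let $\hat b_i$ be the branch of $\hat\omega_i$, and put
$$\Psi^\circ(\theta)=n^{-1}\sum_iW_i\,\mathcal E_{\hat b_i}(\theta|X_i).$$
When all $W_i=1$, this function lies below $\Psi_n$ and touches it at $\hat\theta$. Hence $\sum_i\nabla\mathcal E_{\hat b_i}(\hat\theta|X_i)=0$.

By (A1), $\hat b_i\ne b(X_i)$ requires $\Delta(X_i)\le C\|\hat\theta-\theta_n\|$. By (A3), this affects an $o_P(1)$ fraction of the sample. The averages in the sandwich estimator therefore converge to $H$ and $\Sigma$. Given the data, $g_0=\nabla\Psi^\circ(\hat\theta)$ is an average of bounded centered IID vectors, and $\sqrt ng_0$ is asymptotically $N(0,\Sigma)$.

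By Hoeffding's inequality and (A1), two properties hold outside an event of conditional probability $Ce^{-cn}$. First, $-\nabla^2\Psi^\circ\succeq c\,{\rm Id}$ on a ball $U'\subset U$ of fixed radius around $\hat\theta$. Second, $\|g_0\|$ is below any prescribed constant.

Suppose that the current iterate satisfies $\theta^t\in U'$ and $\Psi^\circ(\theta^t)\ge\Psi^\circ(\hat\theta)$, and that every $\omega_i$ equals $\omega_{\hat b_i}(\theta^t|X_i)$. Strong concavity gives $\|\theta^t-\hat\theta\|\le C\|g_0\|$, so $g_t=\nabla\Psi^\circ(\theta^t)$ satisfies $\|g_t\|\le C\|g_0\|$.

The objective of the global step, divided by $n$, has the same value and gradient as $\Psi^\circ$ at $\theta^t$. By (A2), this step has length at most $C\|g_t\|$ and gains at least $c\|g_t\|^2$. Thus $\theta^{t+1}\in U'$, the local step preserves the branches, and
$$\Psi^\circ(\theta^{t+1})\ge\Psi^\circ(\theta^t)+c\|g_t\|^2 .$$
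By induction, $g_t\to0$ and the iterates converge to the maximizer of $\Psi^\circ$ on $U'$. Therefore
$$\|\hat\theta^\circ-\hat\theta\|\le C\|g_0\|,\qquad \hat\theta^\circ-\hat\theta=(H+o_P(1))^{-1}g_0 .$$

This gives the conditional limit. Variances converge because $\sqrt ng_0$ has bounded fourth moments and $p$ is bounded. The sandwich estimator of a warm refit uses the same branches, so it also converges to $V^\circ$. Part (a) follows.

**Part 2: The exact estimator.** Assumptions (A1) and (A3) give
$$
\Psi(\theta_n+u)-\Psi(\theta_n)=-\tfrac12u^THu+G_n(\theta_n+u)+\{o(1)+O(\|u\|)\}\|u\|^2. \tag{1}
$$

**Lemma 4.** *Assume (A1) and (A3). Suppose that $cn^{-1/2}\le\epsilon_n\to0$ and that (1) is at most $-c\|u\|^2+C\epsilon_n^2$ on a fixed ball. Then $\hat\theta-\theta_n=O_P(\epsilon_n)$. With $Z_n=\sqrt nP_ns$, uniformly over bounded $u$,*
$$
\frac{\Psi_n(\theta_n+\epsilon_nu)-\Psi_n(\theta_n)}{\epsilon_n^2}=\frac{u^TZ_n}{\epsilon_n\sqrt n}-\frac{u^THu}2+\frac{G_n(\theta_n+\epsilon_nu)}{\epsilon_n^2}+o_P(1).
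$$
*The same holds for the exact bootstrap, with $Z_n$ replaced by $Z_n+Z_n^*$, where $Z_n^*=n^{-1/2}\sum_i(W_i-1)s(X_i)$.*

*Proof.* We use the following inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). If $q_0=0$ and $|q_u(x)-q_{u'}(x)|\le m(x)\|u-u'\|$ for $\|u\|,\|u'\|\le t$, then
$$\mathbb E\sup_{\|u\|\le t}|(P_n-P)q_u|\le C_d\,t\,(Pm^2/n)^{1/2}.$$

Apply it first to $\mathcal E(\theta_n+u|\cdot)-\mathcal E(\theta_n|\cdot)$. For large $j$, the probability that $\|\hat\theta-\theta_n\|$ lies in $(2^j\epsilon_n,2^{j+1}\epsilon_n]$ and within the fixed ball is at most $C2^{-j}$. Summing over $j$ gives the rate.

Apply it next to $(\mathcal E-\mathcal E_{b(\cdot)})(\theta_n+u|\cdot)$, with $t=O(\epsilon_n)$ and $m=C\,1\{\Delta\le Ct\}$. Since $Pm^2\to0$, this centered process is $o_P(\epsilon_n^2)$. Taylor expansion of $P_n\mathcal E_{b(\cdot)}$ gives the remaining terms. For the bootstrap, also apply both bounds conditionally on the data. ∎

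Under (A4), take $\epsilon_n=n^{-1/2}$. The limiting criterion is a strictly concave quadratic, so
$$\sqrt n(\hat\theta-\theta_n)=(H-S)^{-1}Z_n+o_P(1),\qquad \sqrt n(\hat\theta^*-\hat\theta)=(H-S)^{-1}Z_n^*+o_P(1).$$
If $S\neq0$, then $\det(H-S)<\det H$, so $\det V>\det V^\circ$. Hence $e^TVe>e^TV^\circ e$ for some vector $e$. This proves (b). ∎

### A.2. Proof of Theorem 2 and Corollary 3

Put $L=\log J$ and use the coordinates $\theta=L\alpha$. Write $\alpha_+=\alpha_1+\alpha_2$, $\beta=\theta_1+\theta_2$ and $v=(\theta_1-\theta_2)/\beta=2p-1$.

A response pattern $x$ has *type* $k_1k_2$, given by its two anchor responses. Type 11 has probability $w<1/4$. Types 10 and 01 each have probability $\gamma/2-w>0$.

Let $q_{jk}$ be the probability of the response $x_j$ in group $k$, and set
$$y_j=\log(q_{j1}/q_{j2}),\qquad \ell=\sum_{j\le M}y_j,\qquad \bar c=\tfrac12\sum_{j\le M}\log(q_{j1}q_{j2}).$$
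For weak items, $y_j=(2x_j-1)h_j$. Conditioning on $\lambda$ shows that $P\ell^2\le C$.

Flipping all weak responses and exchanging the anchor responses preserves $P$ and exchanges the two groups. We call this operation *reflection*.

**Part 1: Reduction to one dimension.** Let $\delta_j$ be the variational probability that item $j$ is assigned to group 1. Put $m=m_1=\sum_j\delta_j$, $m_2=J-m$ and $r=m/J$. A positive anchor forces its $\delta_j$, so $k_1\le m\le J-k_2$. The other items are called *free*, and their $y_j$ are bounded.

The optimal Dirichlet factor has parameter $\alpha+(m_1,m_2)$. Substituting it, as in Minka and Lafferty (2002), gives $\mathcal E=\max_m\Lambda(m)$, where
$$
\Lambda(m)=g(m)+\log B(\alpha_1+m_1,\alpha_2+m_2)-\log B(\alpha_1,\alpha_2),
$$
$$
g(m)=\max_{\sum\delta_j=m}\sum_j\{\delta_j\log q_{j1}+(1-\delta_j)\log q_{j2}+{\rm Ent}(\delta_j)\}.
$$
Here $B$ is the beta function and ${\rm Ent}$ is binary entropy. The optimal free coordinates satisfy ${\rm logit}\,\delta_j=y_j-g'(m)$. Hence $g'$ is infinite at both endpoints, and
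$$
-g''(m)=\frac1{\sum_j\delta_j(1-\delta_j)}\ge\frac1{m_1-k_1}+\frac1{m_2-k_2}. \tag{2}
$$

With $\psi$ the digamma function, coordinate ascent iterates the map
$$T(m)=k_1+\sum_{j\ \rm free}{\rm logit}^{-1}\{y_j+\psi(\alpha_1+m_1)-\psi(\alpha_2+m_2)\}.$$
This map is increasing, and $T(m)-m$ has the sign of $\Lambda'(m)$. Suppose that $\Lambda$ is strictly concave on an interval and has an interior maximizer there. Then the iteration converges monotonically to that maximizer from every point of the interval. Such a maximizer defines a branch, with
$$
\partial_{\alpha_k}\mathcal E_b=\psi(\alpha_k+m_k)-\psi(\alpha_k)-\psi(\alpha_++J)+\psi(\alpha_+),\qquad
\nabla_\alpha^2\mathcal E_b=\partial_\alpha^2\Lambda+\frac{ee^T}{|\Lambda''|}, \tag{3}
$$
where $e=(\psi'(\alpha_1+m_1),-\psi'(\alpha_2+m_2))^T$.

We next approximate $\Lambda$. Jensen's inequality gives
$$g(m)-J\,{\rm Ent}(r)\le\sum_j\log\{rq_{j1}+(1-r)q_{j2}\}.$$
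By Hoeffding's lemma, each weak term is at most $r\log q_{j1}+(1-r)\log q_{j2}+y_j^2/8$. Taking all free $\delta_j$ equal gives a matching lower bound, since $|\ell|\le\sqrt J$. Thus
$$g(m)=J\,{\rm Ent}(r)+\bar c+(r-\tfrac12)\ell+k_1\log r+k_2\log(1-r)+O(1).$$
Stirling's formula gives, uniformly for $0<t\le2A$ and $m\ge0$,
$$\log\frac{\Gamma(t+m)}{\Gamma(t)}=m\log m-m+\log\frac t{t+m}+(t+\tfrac12)\log(1+m)+O(1).$$
Therefore, uniformly over $x$, $\alpha\in(0,A]^2$ and $m_1\ge m_2$,
$$
\begin{aligned}
\Lambda(m)={}&\bar c+(r-\tfrac12)\ell+k_2\log\frac{m_2}J+\log\frac{\alpha_1}{\alpha_+}-\alpha_2\log\frac J{1+m_2}\\
&+\log\frac{\alpha_2}{\alpha_2+m_2}+\tfrac12\log(1+m_2)+O(1).
\end{aligned} \tag{4}
$$
For $m_2\ge m_1$, exchange the subscripts.

**Part 2: The branches.** Let $\theta$ range over a fixed compact subset $\mathcal K$ of $(0,\infty)^2$, and put $\underline m=\min(m_1,m_2)$. All estimates in this part are uniform in $\theta$, $x$ and $\|h\|\le1/2$. By (4), if $\underline m\ge1$ then
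$$
\Lambda(m)=\bar c+(r-\tfrac12)\ell+k_1\log r+k_2\log(1-r)-\log L-\tfrac12\log\underline m+O(1), \tag{5}
$$
and if $L^{-1/2}\le\underline m\le1$ then
$$
\Lambda(m)\le\bar c+(r-\tfrac12)\ell-\tfrac12\log L+O(1). \tag{6}
$$

*Pure branches.* Suppose $k_2=0$. For $m_2\le L^{-1/2}$,
$$J-T(m)\le C\exp\{-1/(\alpha_2+m_2)\}.$$
A stationary point in this range thus has $m_2\le L^{-3}$, and then $m_2\le CJ^{-c}$. The interval $m_2\le L^{-3}$ is mapped into its interior by $T$, and (2) gives $-\Lambda''\ge1/(2m_2)$ on it. It therefore contains exactly one stationary point, which we call branch 1.

The last term of (3) is $O(L^4J^{-c})$, and $|g(m)-g(J)|\le Cm_2\log(eJ/m_2)\to0$. Using $\psi(t)=\psi(1+t)-1/t$ in (3), we obtain the first of the expansions
$$
\mathcal E_1=\sum_j\log q_{j1}+\log\frac{\theta_1}\beta-\theta_2+o(1),\qquad
\mathcal E_2=\sum_j\log q_{j2}+\log\frac{\theta_2}\beta-\theta_1+o(1), \tag{7}
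$$
with errors in $C^2(\mathcal K)$. The second holds by reflection when $k_1=0$. In particular, $\mathcal E_1=\bar c+\ell/2+O(1)$ and $\mathcal E_2=\bar c-\ell/2+O(1)$.

For type 00, (5) and (6) show that every maximizer is on one of these two branches.

*Type 10.* By (5) and (6), whenever $m_2\ge L^{-1/2}$,
$$\Lambda(m)-\mathcal E_1\le-\ell m_2/J-\tfrac12\log(1+m_2)-\tfrac12\log L+C.$$
The right side is convex in $m_2$ and negative at $m_2=0$. If $\ell\ge-L/4$, it is also negative at $m_2=J$, so branch 1 is the only maximizer.

Suppose instead that $\ell<-L/4$. At $m_2=3J/4$ the right side is smaller than
$$\Lambda(J/8)-\mathcal E_1=\tfrac78|\ell|-\tfrac12L-\log L+O(1).$$
Also $\Lambda(J/4)<\Lambda(J/8)$ by (5). Every maximizer is thus on branch 1 or in $(1,J/4)$, and the maximum over $[1,J/4]$ is interior. Type 01 is the reflection of this case.

*Mixed branch.* Consider $m\in(1,J-1)$ for type 11, or $m\in(1,J/4]$ for type 10 with $\ell<-L/4$, or the reflection of the latter. Since $\psi'(t)\le1/(t-\frac12)$ for $t>\frac12$,
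$$\frac1{m_1-1}-\psi'(\alpha_1+m_1)\ge\frac1{2m_1^2},\qquad \frac1{m_2}-\psi'(\alpha_2+m_2)\ge-\frac1{m_2^2}.$$
Together with (2), these give $-\Lambda''\ge1/(3\underline m^2)$ in each case. The interval therefore has a unique maximizer, which we call branch 3. The last term of (3) is bounded, so in the coordinates $\theta$,
$$
\partial_k\mathcal E_3=\partial_k\log\frac{\theta_1\theta_2}\beta+\frac{\log(m_k/J)}L+o(1),\qquad
\nabla^2\mathcal E_3=\nabla^2\log\frac{\theta_1\theta_2}\beta+o(1). \tag{8}
$$
On this branch,
$$
0\le-\log\{r(1-r)\}\le\min(L+1,\ 4|\ell|+C). \tag{9}
$$
The first bound holds because $\underline m\ge1$. For type 11, the second follows by comparing (5) at $m$ and at $J/2$. For the other types, it follows from $|\ell|>L/4$.

Equations (7)–(9) give (A1). The intervals defining the branches do not depend on $\theta$, so the local step preserves branches. As a function of $\theta$, the ELBO is $-\log B(\theta/L)$ plus an affine function. It is concave, and its Hessian tends to the negative definite matrix $\nabla^2\log(\theta_1\theta_2/\beta)$. This gives (A2).

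**Part 3: The population criterion.** With probability tending to one, $\max_j|h_j|\le J^{-1/4}$, and we work on this event. Given $\lambda$, the central limit theorem shows that $\ell$ is asymptotically $N((2\lambda-1)/8,1/4)$. Its limiting subprobability density on type 00 is therefore the even function $f$.

Types 10 and 01 have a mixed branch with total probability $O(L^{-2})$. By (7)–(9), $\Psi$ converges on compact sets, up to additive constants and uniformly in $a$, to
$$
\Psi_\infty=\frac{1+w}2\log(1-v^2)-\frac{1-w}2\beta+w\log\beta+G, \tag{10}
$$
where
$$G=\int_0^{|D|}(|D|-t)f(t)\,dt,\qquad D(\theta)=\log\frac{\theta_1}{\theta_2}+\theta_1-\theta_2.$$

We claim that its unique maximizer $\theta_*$ has $v=0$ and $\beta=\beta_*=2w/(1-w)$. By symmetry, write $v=\tanh t$ with $t\ge0$, and write $\beta=\beta_*(1+\zeta)$. Put
$$\mu=\log\cosh t,\qquad \nu=w\{\zeta-\log(1+\zeta)\},\qquad E=\mu+\frac\nu{1+w}.$$
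Then $\Psi_\infty(\theta_*)-\Psi_\infty(\theta)=(1+w)E-G$. Since $\kappa<1$, it suffices to prove that $\bar G=G/\{\kappa(1+w)\}\le E$.

For all real $s$, we have $f(s)\le f_0e^{-2s^2}\cosh(s/2)\le f_0(1+5s^2/4)^{-3/2}$. Integrating twice and substituting the definition of $\kappa$ gives
$$2\bar G+5\bar G^2\le\{(1-w)D/2\}^2 .$$
On the other hand, $0\le(1-w)D/2\le t+w\zeta_+v$. We use the elementary bounds
$$t^2\le2\mu+\mu^2,\quad tv\le2\mu,\quad v^2\le\min(1,2\mu),\quad w\zeta_+\le\nu+\sqrt{2w\nu}\le\nu+\sqrt{\nu/2}.$$
They give
$$
\begin{aligned}
\{(1-w)D/2\}^2&\le(2\mu+\mu^2)+(4\mu\nu+2\mu^2+\nu)+(2\nu^2+2\mu\nu)\\
&\le2\mu+\nu+3(\mu+\nu)^2\le2E+5E^2,
\end{aligned}
$$
where the last step uses $w<1/4$. This proves the claim.

To exclude maximizers outside a compact set, return to (4) with $m_1\ge m_2$. The terms after $(r-\frac12)\ell$ sum to at most $C-\min(\alpha_2,\frac12)L$ if $k_2=0$. If $k_2=1$, they sum to at most $C+\log(\alpha_1\alpha_2/\alpha_+)-L/2$. Use the reflected bounds when $m_2\ge m_1$, and bound $\mathcal E(\theta_*|x)$ from below by (5) and (7). On the whole parameter space,
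$$
\mathcal E(\theta|x)-\mathcal E(\theta_*|x)\le C+|\ell|-\frac{\theta_21_{10}+\theta_11_{01}}{2A}+1_{11}\log\min(\theta_1,\theta_2),
$$
where the indicators refer to the type of $x$.

Averaging this bound confines the population maximizers to a fixed compact set. It does the same for the sample and bootstrap maximizers with probability tending to one. On that set the criteria are uniformly Lipschitz, so all these maximizers converge to $\theta_*$.

Let $\theta_n=(\beta_n/2,\beta_n/2)$ be the smallest maximizer of $\Psi$ on the diagonal. Then $\beta_n-\beta_*\to0$ uniformly in $a$. Choose best branches compatibly with reflection. The mean score vanishes across the diagonal by symmetry. It vanishes along the diagonal because $P\mathcal E_{b(X)}$ touches $\Psi$ from below at $\theta_n$.

For type 00, $\Delta=|\ell|+o(1)$, so the margin condition in (A3) holds. Hence (A3) holds whenever $a$ converges. In the coordinates $(v,\beta)$, (7)–(10) give
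$$
H={\rm diag}\Big(1+w,\frac w{\beta_*^2}\Big),\qquad
\Sigma={\rm diag}\Big(\frac1{1-w},\frac{1-w}4+\frac w{\beta_*^2}\Big).
$$
Define $S=f_0\nabla D(\theta_*)\nabla D(\theta_*)^T$. In these coordinates $S={\rm diag}(\kappa(1+w),0)$, so $H-S\succ0$. The variances for $p$ in Theorem 1 are $\tau^2$ and $\tau^2/(1-\kappa)^2$.

**Part 4: Separating $\beta_n$ from $h$.** The locations of ties depend on $\beta_n$, which itself depends on $h$. We show that this dependence is negligible.

Fix $h$ and a compact interval $\mathcal B\subset(0,\infty)$ containing all values of $\beta_*$ in its interior. On the diagonal, write
$$\Psi=w\log\beta-(1-w)\beta/2+R_a(\beta).$$
By (7) and (8), $R_a(\beta)+o(1)\beta^2$ is convex on $\mathcal B$. By (9), its right derivative $R_a'$ is the expectation of a function of $X$ that is bounded by $o(1)+C|\ell|/L$ and does not involve $a$. The beta family has bounded Fisher information on $I$. The Cauchy–Schwarz inequality therefore gives $R_a'=o(1)$ and $\partial_aR_a'=o(1)$, uniformly.

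It follows that the $\beta$-derivative of $\Psi$ is strictly increasing in $a$, so $\beta_n$ is nondecreasing in $a$. A function that is convex up to a quadratic is differentiable at an interior maximizer. Stationarity thus gives
$$w=Q(\beta_n)\{1-2R_a'(\beta_n)\},\qquad Q(\beta)=\frac\beta{2+\beta}.$$
For $a<\tilde a$, mark the corresponding quantities with tildes. The bounds above give
$$R'_{\tilde a}(\tilde\beta_n)-R'_a(\beta_n)\ge-o(1)(\tilde\beta_n-\beta_n+\tilde a-a).$$
Subtracting the two stationarity equations, we obtain
$$\tilde w-w\le(1+o(1))\{Q(\tilde\beta_n)-Q(\beta_n)\}.$$

Thus the map $w\mapsto Q(\beta_n)$ is uniformly close to the identity and multiplies distances by at least $1-o(1)$. The density of $w$ is bounded and continuous on its support. The density of $Q(\beta_n)$ therefore has limit superior at most that of $w$ almost everywhere, which implies convergence in total variation. Since $Q(\beta_*)=w$,
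$$
d_{TV}\{(\beta_n,h),(\beta_*,h)\}\to0, \tag{11}
$$
and $\beta_*$ is independent of $h$.

As a first application, consider a type 10 pattern with two branches. By (7)–(9), $\mathcal E_3-\mathcal E_1$ has derivative at least $1/\beta-o(1)$ along the diagonal. Hence $|\mathcal E_3-\mathcal E_1|\ge c|\beta-\beta_x|$ on $\mathcal B$, for some $\beta_x\in\mathcal B$.

Place at $\beta_x$ the probability of $x$ under $a=\min I$. This dominates its probability under every $a\in I$ up to a constant. The resulting measure depends only on $h$ and has mass $O(L^{-2})$. The weak Hardy–Littlewood inequality says that the maximal function of a measure of mass $m$ exceeds $\epsilon$ on a set of length at most $Cm/\epsilon$. Since $\beta_*$ has a bounded density, (11) and reflection give
$$
\sup_{t>0}\,t^{-1}P(\text{type 10 or 01},\ \Delta\le t)=o_P(1). \tag{12}
$$

**Part 5: Near-ties of type 00.** Fix $\beta\in\mathcal B$ and index these patterns by $s=(2x_j-1)_{j\le M}$. Let $F(s)$ be the value of $\mathcal E_1-\mathcal E_2$ at $(\beta/2,\beta/2)$.

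By the envelope theorem, $\partial F/\partial y_j$ is the difference between the values of $\delta_j$ on the two branches. By Part 2, this is $1-O(J^{-1-c})$. Consequently
$$F(s)=s^Th+e_s(h),\qquad F(-s)=-F(s),$$
where $e_s(0)=0$ and $e_s$ is Lipschitz on $\|h\|\le1/2$ with constant $\epsilon_J=O(J^{-1/2-c})$.

Let $p_k(\xi)=p_k(0)(1-\|\xi\|^2)^{(M-k-2)/2}$ be the density of $k$ coordinates of a uniform unit vector in $\mathbb R^M$. Define
$$\eta=\frac{\sqrt M}{2^{M+1}p_1(0)}\sim\frac{2^{-M}}{\varphi(0)},\qquad N(t)=\#\{s:0<F(s)\le t\}.$$

**Lemma 5.** *For each $\beta\in\mathcal B$, the positive values of $F/\eta$ converge in distribution to a unit-rate Poisson process. For every $\epsilon>0$, simultaneously for all $t\in(0,1]$,*
$$
|\eta N(t)-t|\le\epsilon t+O_P(1)(\eta+t^2), \tag{13}
$$
*where the $O_P(1)$ term is tight uniformly in $\beta$.*

*Proof.* Take linearly independent sign vectors $s^1,\dots,s^k$, with Gram matrix $MR$ and smallest singular value $\varsigma$. Their matrix contains a nonsingular $k\times k$ sign matrix, so $\varsigma\ge c_k>0$. For small $t$ and a box $\mathcal Q\subset[-t,t]^k$, we claim that
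$$
\mathbb P\{(F(s^i))_{i\le k}\in\mathcal Q\}\le\{1+O(\epsilon_J/\varsigma)\}\frac{p_k(0)\,|\mathcal Q|}{(M/4)^{k/2}\sqrt{\det R}}. \tag{14}
$$
We also claim that, if $\varsigma^2\ge M/2$, the probability equals the fraction in (14) times $1+O(t^2)+o(1/M)$.

To see this, write $2h=V\xi+(1-\|\xi\|^2)^{1/2}\zeta$, where the columns of $V$ are an orthonormal basis for the span of the $s^i$. The unit vector $\zeta$ is orthogonal to that span and independent of $\xi\sim p_k$. Condition on $\zeta$. The event in (14) forces $\|\xi\|\le C(t+\epsilon_J)/\varsigma<1/2$.

On $\|\xi\|\le1/2$, the map from $\xi$ to $(F(s^i))_i$ is linear up to an $O(\epsilon_J)$-Lipschitz term. Extend that term to $\mathbb R^k$ with the same Lipschitz constant. The resulting map is a bijection whose effect on volume agrees with that of its linear part up to a factor $1+O(\epsilon_J/\varsigma)$. This proves (14). When $\varsigma^2\ge M/2$, the density on the preimage of $\mathcal Q$ is $p_k(0)\{1+O(t^2+\epsilon_J^2)\}$, which proves the second claim.

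For the Poisson limit, we compute the $k$th factorial moment of the count in a finite union of bounded intervals. Tuples containing opposite vectors contribute nothing. Tuples with $\|R-{\rm Id}\|\le M^{-1/4}$ contribute the $k$th power of the total length, up to $o(1)$. The other independent tuples form a fraction $O(e^{-c\sqrt M})$ of all tuples, and (14) makes their contribution negligible.

In a remaining tuple of rank $j<k$, some sign vector is a combination of $j$ basis vectors with at least two nonzero coefficients. Such a linear form cannot have square one on all of $\{\pm1\}^j$. The columns of the basis matrix therefore omit a sign pattern. Since a $j$-dimensional space contains at most $2^j$ sign vectors, there are at most $C_k(2^j-1)^M$ such tuples. By (14), each contributes at most $CM^C2^{-jM}$. Their total tends to zero, which proves the Poisson limit.

For (13), let $\rho$ be the inner product of two independent uniform sign vectors, divided by $M$. Then
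$$\mathbb E\big[(1-\rho^2)^{-1/2};|\rho|<1\big]=1+\frac1{2M}+O(M^{-2}),\qquad \frac{p_2(0)}{p_1(0)^2}=1-\frac1{2M}+O(M^{-2}).$$
The terms of order $1/M$ cancel, and $\mathbb P(|\rho|>1/2)$ is exponentially small. The estimates for $k=1,2$ thus give
$$\mathbb E\{\eta N(t)/t-1\}^2\le C\eta/t+Ct^2+o(1/M).$$

Apply Chebyshev's inequality on a geometric grid in $[K\eta,1/K]$ with ratio $1+\epsilon/4$. The grid has $O_\epsilon(M)$ points. The probability of a relative error above $\epsilon/4$ at any of them is at most $C_\epsilon/K+o(1)$. Monotonicity of $N$ handles intermediate and smaller values of $t$, and $\eta N\le C$ handles larger values. This proves (13). ∎

By (11), Lemma 5 holds at $\beta=\beta_n$, and the limiting Poisson process $\xi_1<\xi_2<\cdots$ is independent of $a$. Also, by (14), $F(s)\neq0$ for all $s$ with probability tending to one.

Every subsequence has a further subsequence along which we may couple the designs, by the theorems of Prokhorov and Skorokhod, so that the following hold almost surely. The value of $a$ and the point process converge. The quantity in (12) tends to zero. The constants in (13) remain bounded for $\epsilon=1,1/2,1/3,\dots$. We now fix such a sequence of designs.

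**Part 6: The switching gain.** Given $\lambda$, the weak responses have probability
$$2^{-M}\prod_{j\le M}\{1+(2\lambda-1)\tanh(y_j/2)\}.$$
Expanding the logarithm gives, uniformly over type 00,
$$P(x)=(1+o(1))\,2^{-M}f(\ell)/\varphi(\ell).$$
Thus $P(x)=\{1+o(1)+O(|F|)\}f_0\eta$ for $|F|\le1$. The same expansion shows that every pattern, of any type, has probability at least $c\eta$.

By (7), uniformly over type 00,
$$
(\mathcal E_1-\mathcal E_2)(\theta_n+u|x)=F(s)+D(\theta_n+u)+o(1)\|u\|. \tag{15}
$$
Pair each pattern with its reflection and use $\sum_{F>0}(t-F)_+=\int_0^tN$. By (12), the other types contribute $o(1)\|u\|^2$. Since $\eta N(t)\le C(t+\eta)$, we obtain
$$
G_n(\theta_n+u)=f_0\eta\int_0^{|\nabla D(\theta_*)^Tu|}N(t)\,dt+\{o(1)+O(\|u\|)\}\|u\|(\|u\|+\eta). \tag{16}
$$
By (13), for each $\epsilon>0$, all large $n$ and all $u$ in a fixed ball,
$$
|G_n(\theta_n+u)-\tfrac12u^TSu|\le\epsilon\|u\|^2+C_\epsilon\eta^2. \tag{17}
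$$
Together with (1), this gives $\Psi(\theta_n+u)-\Psi(\theta_n)\le-c\|u\|^2+C\eta^2$. All population maximizers are therefore within $O(\eta)$ of $\theta_n$.

**Part 7: The three regimes.** Recall that $\eta\asymp2^{-J}$. In every regime, Theorem 1(a) shows that the interval has endpoints $\hat p\pm(z\tau+o_P(1))/\sqrt n$.

*Case (ii).* Here $\eta=o(n^{-1/2})$, so (17) implies (A4). Theorem 1(b) gives all the assertions. It also gives Corollary 3, because the Wald statistic converges to $\chi_1^2/(1-\kappa)^2$.

In the other two cases, apply Lemma 4 with $\epsilon_n=\eta$. Use $t=\nabla D(\theta_*)^Tu$ as the first coordinate and the increment of $\beta$ as the second. By (16), the limiting criterion separates, and its second part is a strictly concave quadratic. Its first part is a positive multiple of
$$
tY-\frac{t^2}2+\kappa\sum_i(|t|-\xi_i)_+=\max_{j\ge0}\Big\{tY-\frac{t^2}2+\kappa j|t|-\kappa\sum_{i\le j}\xi_i\Big\}. \tag{18}
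$$
For the population criterion, and for the sample criterion in case (i), $Y=0$. In case (iii), $Y$ is a nondegenerate centered normal variable, and the interval has half-length $z\,{\rm sd}(Y)$ on this scale. The $j$th term in (18) is maximized at $|t|=j\kappa+|Y|$, with value
$$\frac{Y^2}2+j\kappa|Y|+d_j,\qquad d_j=\frac{j^2\kappa^2}2-\kappa\sum_{i\le j}\xi_i .$$

*Case (i).* Since $\kappa<1$, almost surely $d_j\to-\infty$. The sequence almost surely has a unique maximizing index $j_*$, and $j_*\kappa$ is not one of the $\xi_i$. Thus $\hat\theta$ and all population maximizers lie within $o_P(\eta)$ of the points corresponding to $t=\pm j_*\kappa$. These two points coincide if $j_*=0$.

Take balls of radius $c\eta$ around these points, with $c$ small. By (15), no type 00 pattern changes its best branch inside either ball. No other pattern does so either: by (12), such patterns have total probability $o(\eta)$, while each pattern has probability at least $c\eta$.

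On each ball, $\Psi$ and $\Psi_n$ are therefore smooth, with Hessians tending to $-H$. Each ball contains a unique interior maximizer $\theta^\pm$ of $\Psi$, and both are global maximizers by reflection. The scores at $\theta^\pm$ have mean zero and differ from the score at $\theta_n$ by $o(1)$ in $L_2(P)$. Taylor expansion gives
$$\sqrt n(\hat\theta-\theta^\pm)=H^{-1}Z_n+o_P(1)$$
for the ball containing $\hat\theta$. The interval has length $o_P(\eta)$, so it cannot reach a different maximizer. Hence $c_n\to2\Phi(z)-1$.

*Case (iii).* Choose $k$ with $k\kappa>z\,{\rm sd}(Y)$, and then $\delta>0$ with $\mathbb P(|Y|\le k\delta)<\epsilon/2$. Both choices can be made uniformly over $a\in I$. Consider the event
$$\xi_1,\dots,\xi_k\in\Big(\frac{k\kappa}2,\frac{k\kappa}2+\delta\Big),\qquad \xi_j>\kappa j\ \text{ for all } j>k .$$
It has positive probability. Indeed, an arbitrarily long gap after $\xi_k$ has positive probability, and the strong law controls the later points because $\kappa<1$.

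On this event, $d_j<0=d_0$ for all $j\ge1$, so $t=0$ is the only population maximizer of (18). Also $d_k>-k\kappa\delta$. If $|Y|>k\delta$, the $k$th term of (18) has a larger maximum than every earlier term. The estimator then has $|t|\ge k\kappa$, and the interval misses the target. Hence $\limsup c_n\le\epsilon/2$ on this event, which proves (iii).

Finally, if $4^J/n$ does not tend to zero, some subsequence falls under (ii) or (iii). This gives the last assertion of the theorem. ∎

## References

Borgs, C., Chayes, J., Mertens, S. and Nair, C. (2009). Proof of the local REM conjecture for number partitioning I: Constant energy scales. *Random Structures & Algorithms* 34. arXiv:cond-mat/0501760.

Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms* 19.

Chen, Y.-C. (2023). Statistical inference with local optima. *Journal of the American Statistical Association* 118.

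Chen, Y.-C., Wang, Y. S. and Erosheva, E. A. (2018). On the use of bootstrap with variational inference: Theory, interpretation, and a two-sample test example. *Annals of Applied Statistics* 12. arXiv:1711.11057.

Fan, S., Ohn, I., Dunson, D. and Lin, L. (2025). Variational bagging: A robust approach for Bayesian uncertainty quantification. arXiv:2511.20594.

Fong, E., Lyddon, S. and Holmes, C. (2019). Scalable nonparametric sampling from multimodal posteriors with the posterior bootstrap. arXiv:1902.03175.

Giordano, R., Liu, R., Varoquaux, N., Jordan, M. I. and Broderick, T. (2017). Measuring cluster stability for Bayesian nonparametrics using the linear bootstrap. arXiv:1712.01435.

Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

Minka, T. and Lafferty, J. (2002). Expectation-propagation for the generative aspect model. *Uncertainty in Artificial Intelligence*. arXiv:1301.0588.

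O'Hagan, A., Murphy, T. B., Scrucca, L. and Gormley, I. C. (2019). Investigation of parameter uncertainty in clustering using a Gaussian mixture model via jackknife, bootstrap and weighted likelihood bootstrap. *Computational Statistics* 34. arXiv:1510.00551.

Pollard, D. (1982). A central limit theorem for $k$-means clustering. *Annals of Probability* 10.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Westling, T. and McCormick, T. H. (2019). Beyond prediction: A framework for inference with variational approximations in mixture models. *Journal of Computational and Graphical Statistics* 28. arXiv:1510.08151.
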